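\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\dE}{d_{\mathrm E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Contextual Pricing and Inventory Control with Censored Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
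We study dynamic pricing when demand depends on a context, only sales are observed, and an adaptive adversary chooses both contexts and inventories. Without contexts, the known regret rates are $\otil(\sqrt T)$ for linear demand with additive noise, provided some price never stocks out, and $\otil(T^{2/3})$ for monotone demand. We determine the minimax regret in the censored quantile regression model, where each quantile of demand is linear in $d$ features. It is $d\sqrt{rT}$ up to logarithmic factors, where $r\le d$ is the dimension spanned by the differences between quantiles. No density, overlap, or concavity condition is needed. When demand itself is observed, $\otil(d\sqrt T)$ is attainable for every $r$. Censoring therefore leaves the linear-bandit rate intact for additive and multiplicative noise, where $r=1$, and costs a factor $\sqrt d$ in general. The upper bound extends to nonlinear and nonparametric classes, and a second algorithm attains $\sqrt T$ regret in polynomial time. Finally, if the seller may decline sales and discard stock, the same rates hold against the optimal dynamic policy in systems with carry-over, lead times, and fixed ordering costs.
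\end{abstract}

\section{Introduction}

A seller who runs out of stock does not learn how much more could have been sold. This censoring is hardest to handle when supply is outside the seller's control, because the seller cannot overstock in order to see demand.

Two recent papers study pricing against an adversarial inventory sequence. \citet{xu2026} obtain $\otil(\sqrt T)$ regret for demand that is linear in price, with additive noise whose CDF is Lipschitz. They require every inventory to sell out at the lowest price and never to sell out at the highest, so that uncensored data are always available. \citet{zhang2026} drop all of this structure. Assuming only that expected sales decrease in price, they show that the minimax rate is $T^{2/3}$ up to logarithms. Their algorithm, Threshold-UCB, estimates the demand CDF separately at each grid price.

In both papers, demand at a given price has the same law every day, and unsold units disappear overnight. In practice demand varies with the season, the weather, and promotions, and these affect its spread and shape as well as its mean. Once such contexts enter, the seller may never face the same demand distribution twice. Censored observations must then be transferred between different distributions, while an adversary decides which part of each is visible. Moreover, most goods can be stored, so today's price changes tomorrow's censoring. This raises the following question.

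\begin{center}
\emph{What is the optimal regret for contextual pricing with arbitrarily censored demand,\\ how much of it is due to censoring, and does it persist when inventory carries over?}
\end{center}

\paragraph{Contributions.}
We answer this question for models that specify the conditional quantiles of demand and place no regularity condition on its distribution.
\begin{itemize}
\item In Section~\ref{sec:qucb} we introduce Quantile-UCB. For quantiles that are linear in $d$ features it has regret $\otil(d\sqrt{rT})$, without knowing the rank $r$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}). The theorem covers any class of bounded eluder dimension. It removes the inventory and Lipschitz conditions of \citet{xu2026}, and it contains the rate of \citet{zhang2026} up to logarithms.
\item We prove a matching $\Omega(d\sqrt{rT})$ lower bound (Theorem~\ref{thm:lower}). The factor $\sqrt r$ is caused by censoring, since it disappears when demand is observed (Theorem~\ref{thm:uncensored}).
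\item In Section~\ref{sec:ellipsoid} we give a polynomial-time algorithm with regret $\otil(\mathrm{poly}(d)\sqrt T)$ (Theorem~\ref{thm:efficient}), although the usual loss for censored quantile regression is not convex.
\item In Section~\ref{sec:carry} we extend Quantile-UCB to multi-period inventory systems with discretionary sales (Theorem~\ref{thm:carry}). The benchmark is the optimal dynamic policy. The bound does not depend on the state space, and the planning horizon enters only additively.
\end{itemize}
We do not know whether the optimal dependence on $d$ is attainable in polynomial time.

\subsection{Related Work}

\paragraph{Contextual pricing and bandits.}
\citet{kleinberg2003} established the $T^{2/3}$ rate for posted pricing. Feature-based pricing has mostly been studied with one buyer per round and no stockouts \citep{cohen2020,xuwang2022,xuwang2026}. With uncensored rewards, the optimal rate for linear bandits is $d\sqrt T$ up to logarithms \citep{dani2008,abbasi2011}. \citet{russo2013} extended optimism to general classes through the eluder dimension, and we use their counting argument.

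\paragraph{Pricing with lost sales.}
\citet{chen2021} and \citet{chen2024} learn prices and stock levels from censored sales under additive noise and immediate replenishment. \citet{chen2022} allow fixed ordering costs when demand is backlogged. \citet{han2026a} and \citet{han2026b} study contextual versions in which the seller chooses the stock. Several of these models charge a penalty for each unit of unmet demand. Our objective, like that of \citet{zhang2026}, has no such penalty, so those results are not special cases of ours.

\paragraph{Censored quantile regression.}
Our linear model is that of \citet{koenker1978}, whose censored version was developed by \citet{powell1986}, \citet{portnoy2003}, and \citet{peng2008}. The available guarantees, including the finite-sample ones of \citet{he2022}, assume independent data, regular densities, and enough uncensored mass to identify the coefficients. None of these conditions holds here.

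\section{Problem Formulation}\label{sec:model}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, and $\|\cdot\|$ for the Euclidean norm. The symbol $\otil$ hides polylogarithmic factors in $T$, $d$, and the norm bound $B$ below. Prices and demand are scaled to $[0,1]$. We assume that all maxima over decisions are attained by measurable selections.

\paragraph{Problem setting.}
There are $T\ge2$ rounds. In round $t$ the environment, knowing the past, announces a context $x_t$ and an inventory $\gamma_t\ge0$. The seller picks a decision $a_t\in\mathcal A$. A decision consists of a price $p(a_t)\in[0,1]$ and possibly other levers, such as promotions. Let $z_t=(x_t,a_t)$. Conditionally on everything so far, demand $Y_t\in[0,1]$ has an unknown CDF $F(\cdot\mid z_t)$. The seller sees only $X_t=\min\{Y_t,\gamma_t\}$ and earns $p(a_t)X_t$.

For $\tau\in(0,1)$, the quantile $Q_\tau(z)$ is characterized by
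\begin{equation}\label{eq:galois}
F(u\mid z)\ge\tau\quad\Longleftrightarrow\quad u\ge Q_\tau(z).
\end{equation}
The \emph{rank} $r\in\{1,2,\dots,\infty\}$ is the dimension of the span of the functions $Q_\tau-Q_{\tau'}$, taken to be $1$ if they all vanish. It is unknown to the seller. Our main model is the following.

\begin{assumption}[Linear quantiles]\label{ass:linear}
There are a known feature map $\phi$ into the unit ball of $\mathbb R^d$, $d\ge2$, and a known $B\ge1$ such that for every $\tau\in(0,1)$ we have $Q_\tau(z)=\ip{\theta(\tau)}{\phi(z)}$ with $\|\theta(\tau)\|\le B$.
\end{assumption}

The unknown is an entire curve $\theta(\cdot)$, which may be discontinuous, and $r\le d$. Our main upper bound needs only a weaker condition.

\begin{assumption}[General quantile class]\label{ass:general}
The seller knows a partition of the pairs $z$ into $K$ cells, a finite class $\calQ$ of $[0,1]$-valued functions, and $\zeta\in[0,1]$, such that on each cell every $Q_\tau$ is uniformly within $\zeta$ of some member of $\calQ$.
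\end{assumption}

Let $\dE\ge1$ bound the eluder dimension of $\calQ$ at scale $1/T$. That is, $k\le\dE$ whenever there are $h\ge1/T$, points $z_1,\dots,z_k$, and differences $\Delta_1,\dots,\Delta_k$ of members of $\calQ$ with $|\Delta_i(z_i)|>h$ and $\sum_{j<i}\Delta_i(z_j)^2\le h^2$ for all $i$.

Under Assumption~\ref{ass:linear}, take a $1/T$-net of the vectors $\theta$ with $\|\theta\|\le B$ and $\ip\theta{\phi(\cdot)}\in[0,1]$. This gives Assumption~\ref{ass:general} with $K=1$, $\zeta=1/T$, $\log|\calQ|=\otil(d)$, and $\dE=\otil(d)$. The last bound is the linear example of \citet{russo2013}.

\paragraph{Goal.}
Expected revenue and regret are
\[
R(x,a,\gamma)=p(a)\int_0^1\min\{Q_\tau(x,a),\gamma\}\dd\tau,\qquad
\Reg_T=\sum_{t=1}^T\Big[\max_{a\in\mathcal A}R(x_t,a,\gamma_t)-R(x_t,a_t,\gamma_t)\Big].
\]

\subsection{Relation to the models of \citet{xu2026} and \citet{zhang2026}}\label{sec:relation}

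Suppose $Y=\ip{\theta_0}{\phi(z)}+\ip{\theta_1}{\phi(z)}N$, where the second inner product is nonnegative and $N$ has an arbitrary bounded law. Then Assumption~\ref{ass:linear} holds with $r=1$. This covers additive and multiplicative noise. The model of \citet{xu2026} is the additive case with $\phi$ proportional to $(1,p)$. A larger rank allows the shape of the distribution to change with $z$.

In the model of \citet{zhang2026} there are no contexts, and demand may be truncated at the largest inventory. As they show, monotonicity implies that a uniform grid of $K$ prices loses at most $\order(T/K)$. On that grid Assumption~\ref{ass:general} always holds, with one cell per price, $\calQ$ the constants $\{0,1/T,\dots,1\}$, $\zeta=1/T$, and $\dE=1$.

\section{Algorithm}\label{sec:algorithm}

Both of our algorithms compute upper bounds $U_{t,\tau}(z)$ on all quantiles from past data, and choose
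\begin{equation}\label{eq:rule}
a_t\in\arg\max_{a\in\mathcal A}\ p(a)\int_0^1\min\{U_{t,\tau}(x_t,a),\gamma_t\}\dd\tau .
\end{equation}
Call the bounds \emph{valid} if $U_{t,\tau}\ge Q_\tau$ for all $t$ and $\tau$. In that case the maximum in \eqref{eq:rule} is at least the optimal revenue, so
\begin{equation}\label{eq:template}
\Reg_T\le\sum_{t=1}^T\int_0^1e_t(\tau)\dd\tau,\qquad
e_t(\tau)=\big(\min\{U_{t,\tau}(z_t),\gamma_t\}-Q_\tau(z_t)\big)_+ .
\end{equation}
A quantile above the inventory contributes nothing to this sum. It is therefore harmless that such a quantile may never be identified.

\subsection{Quantile-UCB with \texorpdfstring{$\otil(d\sqrt{rT})$}{optimal} expected regret}\label{sec:qucb}

\paragraph{Why a single quantile cannot be learned accurately.}
If demand has little mass near $Q_\tau$, very different values are almost indistinguishable as $\tau$-quantiles. Classical analyses exclude this by assuming a lower bound on the density. We use instead that low density at level $\tau$ means that $Q_\tau$ rises quickly there. A bounded monotone function can rise quickly only on a small set of levels, and \eqref{eq:template} integrates over levels.

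\paragraph{The algorithm.}
Threshold-UCB rests on the fact that a sale reveals $\one\{Y_t\le u\}$ for every $u<\gamma_t$. We apply this fact to thresholds that are functions of $z$, and compare the functions in pairs, in the spirit of Scheff\'e tournaments \citep{devroye2001}. Each cell keeps its own statistics. For $f,g\in\calQ$, say that round $s$ \emph{counts for} $(f,g)$ if
\begin{equation}\label{eq:counts}
f(z_s)+\zeta<\min\{g(z_s)-\zeta,\ \gamma_s\}.
\end{equation}
Let $N_t(f,g)$ be the number of such rounds before $t$, and let $\widehat F_t(f,g)$ be the fraction of them with $X_s\le f(z_s)+\zeta$. Set $L=\log(2|\calQ|^2T^2)$ and $C_t(f,g)=\sqrt{L/(2N_t(f,g))}$, with $\widehat F_t=0$ and $C_t=\infty$ when $N_t=0$. The candidates for level $\tau$ are
\begin{equation}\label{eq:set}
\calQ_t(\tau)=\big\{q\in\calQ:\ \widehat F_t(f,q)-C_t(f,q)\le\tau\le\widehat F_t(q,f)+C_t(q,f)\ \text{ for all }f\in\calQ\big\}.
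\end{equation}

\begin{algorithm}[H]
\caption{Quantile-UCB}\label{alg:qucb}
\For{$t=1,\dots,T$}{
Observe $x_t$ and $\gamma_t$\;
Using the statistics of the cell of $z$, set $U_{t,\tau}(z)=\min\{1,\zeta+\max_{q\in\calQ_t(\tau)}q(z)\}$, or $1$ if $\calQ_t(\tau)$ is empty\;
Choose $a_t$ by \eqref{eq:rule} and observe $X_t$\;
In the cell of $z_t$, update every pair for which round $t$ counts\;
}
\end{algorithm}

Every candidate turns out to satisfy a weighted least-squares bound. The weights are local slopes of $\tau\mapsto Q_\tau(z_s)$, which the algorithm never needs to know. After integrating over $\tau$, the regret is at most $\otil(\sqrt{\dE L})$ times the Euclidean length of the curve $\tau\mapsto(Q_\tau(z_1),\dots,Q_\tau(z_T))$. This curve is monotone in every coordinate, and such a curve in an $r$-dimensional slice of $[0,1]^T$ has length at most $\sqrt{rT}$. Define
\[
\mathsf B=\sqrt{\dE\min\{r,\dE\}\log(2|\calQ|)}\,\big(\sqrt{KT}+\zeta T\big).
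\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:general}, Algorithm~\ref{alg:qucb} satisfies $\E[\Reg_T]=\otil(\mathsf B+K\dE)$.
\end{theorem}

\begin{corollary}\label{cor:rates}
For adaptively chosen contexts and inventories, Algorithm~\ref{alg:qucb} attains expected regret
\begin{itemize}
\item[(a)] $\otil(d\sqrt{rT})$ under Assumption~\ref{ass:linear};
\item[(b)] $\otil(T^{2/3})$ in the model of \citet{zhang2026};
\item[(c)] $\otil(T^{(\alpha+m)/(2\alpha+m)})$ if $z\in[0,1]^m$ and all $Q_\tau$ lie in a known H\"older ball of smoothness $\alpha>0$, with constants depending on that ball.
\end{itemize}
\end{corollary}

The proofs are in Appendix~\ref{app:qucb}. The next two results, proved in Appendix~\ref{app:lower}, show that (a) is optimal and that the factor $\sqrt r$ comes from censoring.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $d\ge2$, $1\le r\le d$, and $T\ge d^7$. There is a feature map for which every policy has $\E[\Reg_T]\ge cd\sqrt{rT}$ on some instance of Assumption~\ref{ass:linear} with $B=d$, rank at most $r$, constant inventory, and contexts fixed in advance.
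\end{theorem}

\begin{theorem}\label{thm:uncensored}
Under Assumption~\ref{ass:linear}, if $Y_t$ is revealed after each round, then some policy has $\E[\Reg_T]=\otil(d\sqrt T)$ whatever the rank.
\end{theorem}

Like the usual $d\sqrt T$ lower bound for linear bandits, Theorem~\ref{thm:lower} uses exponentially many decisions.

\subsection{Ellipsoid-UCB with \texorpdfstring{$\sqrt T$}{square-root} regret in polynomial time}\label{sec:ellipsoid}

For linear quantiles, Algorithm~\ref{alg:qucb} enumerates a net of size exponential in $d$. We now replace the net by one ellipsoid per level. Ellipsoids were used for noiseless pricing by \citet{cohen2020}. The difficulty here is a level whose estimate lies above the inventory, because the seller cannot compare demand with that estimate.

We update only the lowest such level, using thresholds between the inventory and an estimate of the level below. Working upward through the levels follows \citet{portnoy2003} and \citet{peng2008}. Unlike in their procedures, every cut we make is valid even if the lower levels are wrong, so errors do not compound. Each threshold is weighted by its inverse distance to the estimate, a device from learning halfspaces with Massart noise \citep{ckmy2020}.

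Replace $\gamma_t$ by $\min\{\gamma_t,1\}$, which changes no sale. Set
\[
J=\lceil\sqrt T\rceil,\quad \tau_j=j/J,\quad \kappa=8d^{3/2},\quad \ell=3\sqrt{\log(dT)},\quad
\mathcal Y=\Big\{\pm\tfrac{\mathbf e_i}{8d},\pm\tfrac{\mathbf e_i}{4d}:i\in[d]\Big\}.
\]
Level $j\in[J-1]$ keeps an ellipsoid $\{c_j+A_jy:\|y\|\le1\}$, initially the ball of radius $B+1$ about the origin. To \emph{cut level $j$ along $G\ne0$} means to keep the part where $\ip Gy\le\|G\|/(2d)$ and enclose it as in Lemma~\ref{lem:shallow}. Initially and after each of its cuts, the level resets its accumulators to $G_{j,y}=G'_j=0$, $D_j=0$, and $V_j=V'_j=1$.

\begin{algorithm}[H]
\caption{Ellipsoid-UCB}\label{alg:ell}
\For{$t=1,\dots,T$}{
Set $U_{t,\tau}(z)=\min\{1,\ip{c_j}{\phi(z)}+\|A_j^\top\phi(z)\|\}$ for $\tau\in(\tau_{j-1},\tau_j]$, and $U_{t,\tau}=1$ for $\tau>\tau_{J-1}$\;
Choose $a_t$ by \eqref{eq:rule} and observe $X_t$\;
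For each $j$ let $\mu_j=\ip{c_j}{\phi(z_t)}$, $\psi_j=A_j^\top\phi(z_t)$, $\omega_j=\|\psi_j\|$, $v_j(y)=\mu_j+\ip y{\psi_j}$, and $g_j(u)=\one\{X_t\le u\}-\tau_j$\;
If some $\omega_j\ge2d$, cut that level along $\psi_j$ when $\mu_j\ge1/2$ and along $-\psi_j$ otherwise, and end the round\;
Call $j$ \emph{visible} if $\mu_j-\omega_j/\kappa<\gamma_t$, and \emph{hidden} otherwise\;
For each visible $j$, add $\omega_j^2$ to $V_j$, and add $g_j(v_j(y))\psi_j$ to $G_{j,y}$ for each $y\in\mathcal Y$ with $v_j(y)<\gamma_t$\;
For the lowest hidden $j$, if any, let $b_t=(\min_{y\in\mathcal Y}v_{j-1}(y))_+$, or $b_t=0$ if $j=1$. Add $(\gamma_t-b_t)^2$ to $V'_j$, $\int_{b_t}^{\gamma_t}g_j(u)\dd u$ to $D_j$, and $\psi_j\int_{b_t}^{\gamma_t}\frac{g_j(u)}{\mu_j-u}\dd u$ to $G'_j$\;
For each $j$, if some $\|G_{j,y}\|\ge12d\ell\sqrt{V_j}$, cut along that $G_{j,y}$. Otherwise, if $D_j>3\kappa\ell\sqrt{V'_j}$ and $G'_j\ne0$, cut along $G'_j$\;
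}
\end{algorithm}

\begin{theorem}\label{thm:efficient}
Under Assumption~\ref{ass:linear}, Algorithm~\ref{alg:ell} satisfies $\E[\Reg_T]\le\mathrm{poly}(d,\log(BT))\sqrt T$. For finite $\mathcal A$ it uses $\order(d^2|\mathcal A|\sqrt T)$ real operations per round.
\end{theorem}

The proof is in Appendix~\ref{app:ellipsoid}. If decisions are prices and expected sales decrease in price, a grid of $\lceil\sqrt T\rceil$ prices suffices.

\section{Inventory That Carries Over}\label{sec:carry}

Divide time into seasons of at most $H$ periods. At the start of each season, the environment announces a control system and its initial state. In each period:
\begin{enumerate}
\item The state $s$ determines the context. The seller picks a decision $a$ and an operating action $o$, such as an order. The available stock $\gamma$ is a known function of $(s,o)$.
\item The seller sees $X=\min\{Y,\gamma\}$ and releases a quantity $\sigma$ from a subset of $[0,\gamma]$ determined by $(s,o)$. Of these units, $\min\{\sigma,X\}$ are sold and the rest are discarded.
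\item The profit is $p(a)\min\{\sigma,X\}$ minus a bounded cost. The cost and the law of the next state are known functions of $(s,o,\sigma)$.
\end{enumerate}
The state is arbitrary, so it can record outstanding orders, ages of stock, and scheduled deliveries. The substantive requirement is in step 2, which lets the seller discard stock and decline sales. Discretionary sales were studied under known demand by \citet{scarf2005} and \citet{chan2006}. Section~\ref{sec:model} is the case $H=1$.

Regret is now the sum over seasons of the optimal expected profit under the true demand law, minus the seller's profit. At the start of a season, the seller freezes the bounds $U_\tau$ of Algorithm~\ref{alg:qucb}. The seller then follows the dynamic program for demand $U_\xi(z)$, with $\xi$ uniform on $(0,1)$. This is optimistic planning, as in \citet{jaksch2010}. Step 2 makes the continuation value monotone and $1$-Lipschitz in $X$, however irregular the system is.

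\begin{theorem}\label{thm:carry}
Under Assumption~\ref{ass:general}, this policy has expected regret $\otil(\mathsf B+K\dE H)$. Under Assumption~\ref{ass:linear}, the bound is $\otil(d\sqrt{rT}+dH)$.
\end{theorem}

Seasons can also be imposed on a system that runs without interruption.

\begin{corollary}\label{cor:continuing}
Consider one $T$-period system of this form with no contexts. Orders of at most $\bar\gamma$ units have an arbitrary bounded cost and arrive after $\lambda$ periods. At most $\bar\gamma$ units can be stored, at a nondecreasing holding cost. For fixed $\lambda$, $\bar\gamma$, and model parameters, the following regret against the optimal $T$-period policy is attainable:
\begin{itemize}
\item[(a)] $\otil(\sqrt T)$ for linear quantiles;
\item[(b)] $\otil(T^{2/3})$ if decisions are prices and each $Q_\tau$ is nonincreasing;
\item[(c)] $\otil(T^{(\alpha+1)/(2\alpha+1)})$ if decisions are prices and all $Q_\tau$ lie in a known H\"older ball of smoothness $\alpha$.
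\end{itemize}
\end{corollary}

The proofs are in Appendix~\ref{app:carry}. These are statistical guarantees, and we make no claim about the cost of solving the dynamic program.

\appendix

\section{Omitted Details in Section~\ref{sec:algorithm}}

Throughout the appendices, set $Q_\tau=0$ for $\tau\le0$ and $Q_\tau=1$ for $\tau\ge1$.

\subsection{Omitted Details in Section~\ref{sec:qucb}}\label{app:qucb}

We prove a version that tolerates stale statistics, which Section~\ref{sec:carry} needs.

\begin{lemma}\label{lem:total}
Let the pairs $(z_t,\gamma_t)$ be chosen adaptively in any way. Suppose that the statistics used in each round omit at most the $H-1$ most recent rounds. With probability at least $1-K/T$, the bounds of Algorithm~\ref{alg:qucb} are valid and $\sum_t\int_0^1e_t(\tau)\dd\tau=\otil(\mathsf B+K\dE H)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}]
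Apply Lemma~\ref{lem:total} with $H=1$ in \eqref{eq:template}. The failure event contributes at most $K$, which proves the theorem.

Part (a) uses the net of Section~\ref{sec:model}. Part (b) uses Section~\ref{sec:relation} with $K=\lceil T^{1/3}\rceil$. For (c), take $K=k^m$ equal cubes, where $k=\lceil T^{1/(2\alpha+m)}\rceil$. On each cube, $Q_\tau$ is within $\order(k^{-\alpha})$ of a Taylor polynomial. An affine adjustment of the same order makes that polynomial $[0,1]$-valued. Let $\calQ$ be a $1/T$-net of the $[0,1]$-valued polynomials of this degree in the rescaled coordinates of a cube. They form a bounded set of fixed dimension, so $\dE$ and $\log|\calQ|$ are $\order(\log T)$, and $\zeta=\order(k^{-\alpha})$. Substituting gives (c).
\end{proof}

To prove Lemma~\ref{lem:total}, fix a cell and number its rounds $1,\dots,n$. Let $q_\tau\in\calQ$ approximate $Q_\tau$ on it. Let $\overline F_t(f,g)$ be the average of $F(f(z_s)+\zeta\mid z_s)$ over the rounds before $t$ that count for $(f,g)$. Whether a round counts is decided before demand is drawn, and in such a round $\one\{X_s\le f(z_s)+\zeta\}=\one\{Y_s\le f(z_s)+\zeta\}$. Apply the Azuma--Hoeffding inequality, with a union bound over pairs and over counts up to $T$. With probability at least $1-1/T$,
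\begin{equation}\label{eq:event}
|\widehat F_t(f,g)-\overline F_t(f,g)|\le C_t(f,g)\qquad\text{whenever }N_t(f,g)\ge1.
\end{equation}
Everything that follows in this subsection is deterministic given \eqref{eq:event}.

\begin{lemma}\label{lem:exceptions}
For all $t$ and $\tau\in(0,1)$ we have $q_\tau\in\calQ_t(\tau)$. Moreover, for $q\in\calQ_t(\tau)$ and $\epsilon>0$, at most $4L/\epsilon^2$ rounds $s<t$ satisfy both
\[
\gamma_s>Q_{\tau+\epsilon}(z_s)+2\zeta\quad\text{and}\quad
q(z_s)\notin\big[Q_{\tau-\epsilon}(z_s)-3\zeta,\ Q_{\tau+\epsilon}(z_s)+3\zeta\big].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:galois} and \eqref{eq:counts}, we have $\overline F_t(f,q_\tau)\le\tau\le\overline F_t(q_\tau,f)$ for every $f$, whenever these averages are defined. With \eqref{eq:event}, this gives the first claim.

Suppose that $q(z_s)$ lies above the interval. Then $\tau+\epsilon<1$, and the round counts for $(q_{\tau+\epsilon},q)$. For this pair,
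\[
\tau+\epsilon\le\overline F_t\le\widehat F_t+C_t\le\tau+2C_t,
\]
so $N_t\le2L/\epsilon^2$. Suppose that $q(z_s)$ lies below the interval. Then $\tau-\epsilon>0$, and the round counts for $(q,q_{\tau-\epsilon})$. For this pair $\tau\le\widehat F_t+C_t\le\tau-\epsilon+2C_t$, which gives the same bound.
\end{proof}

Let $\calD$ be the set of powers of two in $[1/(2\sqrt n),1]$, and define
\begin{equation}\label{eq:rho}
w_s(\tau,\epsilon)=Q_{\tau+\epsilon}(z_s)-Q_{\tau-\epsilon}(z_s),\qquad
\rho_s(\tau)=\sum_{\epsilon\in\calD}\frac{w_s(\tau,\epsilon)+4\zeta}{\epsilon}.
\end{equation}
This is a dyadic analogue of the Hardy--Littlewood maximal function, and it replaces the inverse density. Since $w_s(\tau,1)=1$ and $\sum_{\epsilon\in\calD}1/\epsilon\le4\sqrt n$, we have $1\le\rho_s(\tau)\le20\sqrt n$.

\begin{lemma}\label{lem:weighted}
For $q\in\calQ_t(\tau)$, let $\delta_s=\min\{|q(z_s)-q_\tau(z_s)|,\ (\gamma_s-Q_\tau(z_s))_+\}$. Then
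\[
\sum_{s<t}\big(\delta_s/\rho_s(\tau)\big)^2\le\beta,\qquad\text{where }\beta=1+16L|\calD|.
\]
\end{lemma}

\begin{proof}
If $\delta_s/\rho_s(\tau)>\epsilon$ for some $\epsilon\in\calD$, then $\delta_s>w_s(\tau,\epsilon)+4\zeta$. This implies both conditions of Lemma~\ref{lem:exceptions}, so it happens at most $4L/\epsilon^2$ times. Each ratio is either at most $n^{-1/2}$ or lies in $(\epsilon,2\epsilon]$ for some $\epsilon\in\calD$. Summing the squares gives the claim.
\end{proof}

The next lemma bounds the weights on average over levels. Write $\rho(\tau)=(\rho_s(\tau))_{s\le n}$.

\begin{lemma}\label{lem:length}
$\int_0^1\|\rho(\tau)\|\dd\tau=\otil\big(\sqrt{\min\{r,\dE\}}\,(\sqrt n+\zeta n)\big)$.
\end{lemma}

\begin{proof}
Let $\mathbf Q(\tau)=(Q_\tau(z_s))_{s\le n}$. Let $\Lambda$ be the supremum of $\sum_{i=1}^m\|\mathbf Q(\nu_i)-\mathbf Q(\nu_{i-1})\|$ over real numbers $\nu_0<\dots<\nu_m$ with $m\le\sqrt n+1$. For $\epsilon\in\calD$, group the levels $\tau\in(0,1)$ by their residue modulo $2\epsilon$. Each residue gives at most $\sqrt n+1$ consecutive intervals $[\tau-\epsilon,\tau+\epsilon]$. Hence $\int_0^1\|\mathbf Q(\tau+\epsilon)-\mathbf Q(\tau-\epsilon)\|\dd\tau\le2\epsilon\Lambda$, and
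\[
\int_0^1\|\rho(\tau)\|\dd\tau\le2|\calD|\Lambda+16\zeta n.
\]
It remains to bound $\Lambda$. At most two nonzero increments have an endpoint outside $(0,1)$, and each has norm at most $\sqrt n$. Call the others interior.

\emph{Bound by the rank.} The interior increments lie in a subspace of $\mathbb R^n$ of dimension at most $r$. Let $\sigma_s$ be the norm of the projection of the $s$th basis vector onto it, so that $\sum_s\sigma_s^2\le r$. A nonzero interior increment $v$ satisfies $0\le v_s\le\sigma_s\|v\|$. Therefore $\|v\|=\sum_sv_s^2/\|v\|\le\sum_s\sigma_sv_s$. In each coordinate the increments add up to at most $1$, so their norms add up to at most $\sum_s\sigma_s\le\sqrt{rn}$.

\emph{Bound by the eluder dimension.} Replace each interior increment by $\Delta_i=q_{\nu_i}-q_{\nu_{i-1}}$, evaluated at $z_1,\dots,z_n$. This changes the total by at most $2m\zeta\sqrt n$. Also $\sum_i|\Delta_i(z_s)|\le1+2m\zeta$ for each $s$. The terms with $\|\Delta_i\|\le1$ contribute at most $m$. Split the others into $\order(\log T)$ groups with $\|\Delta_i\|\in(A/2,A]$, for $A=2,4,\dots$.

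Within one group, let $M_s=\max_i|\Delta_i(z_s)|$. For $h\in[1/T,1]$, Lemma~\ref{lem:count} with $\Gamma=A^2$ shows that at most $2A^2\dE/h^2$ rounds have $M_s>h$. Thus
\[
\sum_sM_s\le1+\int_0^\infty\min\{n,2A^2\dE/h^2\}\dd h=1+2A\sqrt{2\dE n}.
\]
The group therefore contributes at most
\[
\frac2A\sum_i\sum_s\Delta_i(z_s)^2\le\frac2A(1+2m\zeta)\sum_sM_s=\order\big(\sqrt{\dE}\,(\sqrt n+\zeta n)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
Assume \eqref{eq:event} in every cell. Validity follows from Lemma~\ref{lem:exceptions}. Fix a cell and a level $\tau$, and let $h_0=\max\{2\zeta,1/T\}$. The rounds with $e_t(\tau)\le2h_0$ contribute at most $4\zeta n+2$. Split the others into $\order(\log^2T)$ classes by
\[
e_t(\tau)\in(2h,4h],\qquad\rho_t(\tau)\in(W/2,W],
\]
where $h/h_0$ and $W$ range over $1,2,4,\dots$.

Consider a class with $k$ rounds. For $t$ in the class, let $q^t$ attain the maximum that defines $U_{t,\tau}(z_t)$, and put $\Delta_t=q^t-q_\tau$. Then $\Delta_t(z_t)>2h-2\zeta\ge h$. Every round $s$ of the class has $\gamma_s-Q_\tau(z_s)>2h$. So $\min\{|\Delta_t(z_s)|,2h\}$ is at most the quantity $\delta_s$ of Lemma~\ref{lem:weighted} for $q^t$. Allowing for omitted rounds,
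\[
\sum_{s<t\text{ in the class}}\min\{|\Delta_t(z_s)|,2h\}^2\le W^2\beta+4(H-1)h^2.
\]
Lemma~\ref{lem:count} now gives $k\le(W^2\beta/h^2+4H)\dE$. Hence either $k\le8H\dE$ or $kh^2\le2W^2\beta\dE$. We also have $W\sqrt k\le2\|\rho(\tau)\|$. The class thus contributes at most
\[
\min\{k,4hk\}\le8H\dE+12\sqrt{\beta\dE}\,\|\rho(\tau)\|.
\]
Sum over classes and integrate using Lemma~\ref{lem:length}. Finally sum over cells, using that the square roots of their round counts add up to at most $\sqrt{KT}$.
\end{proof}

\subsection{Omitted Details in Section~\ref{sec:ellipsoid}}\label{app:ellipsoid}

In this subsection, $\lesssim$ hides factors polynomial in $d$ and $\log(BT)$. Write $F_t=F(\cdot\mid z_t)$. For real $v$, the excess quantile loss is
\begin{equation}\label{eq:excess}
\calL_{t,\tau}(v)=\int_{Q_\tau(z_t)}^v(F_t(u)-\tau)\dd u=\max_{v'\in[0,1]}\int_{v'}^v(F_t(u)-\tau)\dd u .
\end{equation}
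It is nonnegative, and nondecreasing as $v$ moves away from $Q_\tau(z_t)$. It is at most $(F_t(v)-\tau)(v-Q_\tau(z_t))$. For $v\in[0,1]$ it is at most $1$ and is $1$-Lipschitz in $\tau$.

Take \eqref{eq:rho} with $n=T$ and $\zeta=0$, and set $\bar\rho_j=\max_t\rho_t(\tau_j)+1/\tau_j+1/(1-\tau_j)$.

\begin{lemma}\label{lem:curvature}
We have $\sum_j\bar\rho_j\lesssim J$. Moreover, for all $t$, $j$, and $v\in\mathbb R$,
\begin{equation}\label{eq:curvature}
\min\{|v-Q_{\tau_j}(z_t)|,1\}^2\le8\bar\rho_j\calL_{t,\tau_j}(v)+4\bar\rho_j^2/T.
\end{equation}
\end{lemma}

An \emph{epoch} of level $j$ is a maximal run of rounds in which that level is not cut.

\begin{lemma}\label{lem:cuts}
With probability at least $1-1/T$, the following holds for every level $j$. Its ellipsoid always contains $\theta(\tau_j)$, and the number of its cuts is $\lesssim1$. At the end of each of its epochs,
\begin{align}
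\sum_{t\text{ updating }G_{j,y}}\calL_{t,\tau_j}(v_j(y))&\le26d\ell\sqrt{V_j}\qquad\text{for each }y\in\mathcal Y,\label{eq:visible}\\
\sum_{t\text{ updating }D_j}\big(\calL_{t,\tau_j}(\gamma_t)-\calL_{t,\tau_j}(b_t)\big)&\le4\kappa\ell\sqrt{V'_j},\label{eq:hidden}
\end{align}
where the sums run over rounds of the epoch.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Each level takes $\order(d^2)$ operations per decision and per update, which gives the running time. Work on the event of Lemma~\ref{lem:cuts}, whose complement costs at most $1$. The bounds $U_{t,\tau}$ are then valid. The number of rounds with a cut is $\lesssim J$, and we charge $1$ for each.

\emph{Visible levels.} Let $j$ be visible. Some coordinate of $\psi_j$ has absolute value at least $\omega_j/\sqrt d$. The two points of $\mathcal Y$ directed against that coordinate have values $v_j(y)\le\mu_j-\omega_j/\kappa<\gamma_t$. In particular, $b_t\le\gamma_t$ whenever $b_t$ is defined. These two values differ by at least $\omega_j/\kappa$. So one of them is at distance at least $\omega_j/(2\kappa)$ from $Q_{\tau_j}(z_t)$, and $\omega_j/(2\kappa)\le1$. By \eqref{eq:curvature} and \eqref{eq:visible}, at the end of each epoch,
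\[
V_j\le1+4\kappa^2\big(8\bar\rho_j\cdot4d\cdot26d\ell\sqrt{V_j}+4\bar\rho_j^2\big).
\]
Hence $\sqrt{V_j}\lesssim\bar\rho_j$. Summing over epochs, the losses in \eqref{eq:visible} total $\lesssim\bar\rho_j$. By Cauchy--Schwarz, the visible widths $\omega_j$ total $\lesssim\bar\rho_j\sqrt T$.

\emph{The lowest hidden level.} In one epoch of level $j$, let $S_\gamma$ and $S_b$ be the sums of $\calL_{t,\tau_j}(\gamma_t)$ and $\calL_{t,\tau_j}(b_t)$ in \eqref{eq:hidden}. By \eqref{eq:curvature},
\[
V'_j\le1+16\bar\rho_j(S_\gamma+S_b)+16\bar\rho_j^2.
\]
Then \eqref{eq:hidden} and the AM--GM inequality give $S_\gamma-S_b\le\frac12(S_\gamma+S_b)+\order(\kappa^2\ell^2\bar\rho_j)$. Hence $S_\gamma\lesssim S_b+\bar\rho_j$.

For $j=1$ we have $\calL_{t,\tau_1}(b_t)\le1/J$. For $j>1$,
\[
\calL_{t,\tau_j}(b_t)\le\calL_{t,\tau_{j-1}}(b_t)+1/J\le\calL_{t,\tau_{j-1}}\Big(\min_{y\in\mathcal Y}v_{j-1}(y)\Big)+1/J.
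\]
The last loss is a term of \eqref{eq:visible} for level $j-1$, unless that level is cut in round $t$. In that case we use $\calL_{t,\tau_j}(b_t)\le1$. So the sum of $S_\gamma$ over all levels and epochs is $\lesssim T/J+\sum_j\bar\rho_j\lesssim\sqrt T$.

\emph{Combining.} Take a round without cuts. Let $j^*$ be its lowest hidden level, or $J$ if there is none. For $j<j^*$ and $\tau\in(\tau_{j-1},\tau_j]$, we have $e_t(\tau)\le2\omega_j+Q_{\tau_j}(z_t)-Q_{\tau_{j-1}}(z_t)$. The levels above $\tau_{j^*}$ contribute at most
\[
\int_{\tau_{j^*}}^1(\gamma_t-Q_\tau(z_t))_+\dd\tau=\int_0^{\gamma_t}(F_t(u)-\tau_{j^*})_+\dd u.
\]
Therefore
\[
\int_0^1e_t(\tau)\dd\tau\le\frac2J+\frac2J\sum_{j<j^*}\omega_j+\one\{j^*<J\}\,\calL_{t,\tau_{j^*}}(\gamma_t).
\]
By the bounds above and $\sum_j\bar\rho_j\lesssim J$, each of the three terms sums to $\lesssim\sqrt T$. Now apply \eqref{eq:template}.
\end{proof}

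\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
Among the vectors $\phi(z_t)$, choose a basis of their span with maximal volume, from rounds $t_1,\dots,t_k$ with $k\le d$. By Cramer's rule, every $\phi(z_t)$ has coefficients in $[-1,1]$ in this basis. This is the barycentric spanner of \citet{awerbuch2008}. If both of $\tau_j\pm\epsilon$ lie in $(0,1)$, linearity gives $w_t(\tau_j,\epsilon)\le\sum_iw_{t_i}(\tau_j,\epsilon)$. Otherwise $w_t(\tau_j,\epsilon)/\epsilon\le1/\tau_j+1/(1-\tau_j)$.

For each $t$ and $\epsilon\in\calD$, monotonicity gives $\sum_jw_t(\tau_j,\epsilon)/\epsilon\le(2\epsilon J+1)/\epsilon\le4J$. Also $\sum_j(1/\tau_j+1/(1-\tau_j))=\order(J\log J)$. This proves the first claim.

For the second, it suffices to treat $\Delta=|v-Q_{\tau_j}(z_t)|\le1$. If no $\epsilon\in\calD$ has $\epsilon\bar\rho_j\le\Delta/2$, then $\Delta\le2\bar\rho_j/\sqrt T$. Otherwise take the largest such $\epsilon$. It satisfies $\Delta/(4\bar\rho_j)<\epsilon<\min\{\tau_j,1-\tau_j\}$ and $w_t(\tau_j,\epsilon)\le\Delta/2$. By \eqref{eq:galois}, $|F_t-\tau_j|\ge\epsilon$ on the open half of the integration interval nearer to $v$. Hence $\calL_{t,\tau_j}(v)\ge\epsilon\Delta/2\ge\Delta^2/(8\bar\rho_j)$.
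\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
Let $\eta=1/(4\kappa T^2)$. We show by induction that the ellipsoid of level $j$ contains the ball of radius $\eta$ about $\theta(\tau_j)$. By Lemma~\ref{lem:shallow}, this invariant allows at most $20d^2\log((B+1)/\eta)$ cuts.

Drop the index $j$, and write $Q=Q_{\tau}(z_t)$. Let $y^*$ be the coordinates of $\theta(\tau)$ in the current ellipsoid, so that $Q=\mu+\ip{y^*}\psi$. Let $y'$ be the coordinates of any point of the $\eta$-ball. Under the invariant,
\[
|\ip{y'-y^*}\psi|\le\eta\|\phi(z_t)\|\le\min\{\eta,\omega\}.
\]
For $u<\gamma_t$, the conditional mean of $g(u)$ is $F_t(u)-\tau$. By \eqref{eq:galois}, $g(u)(u-Q)$ therefore has nonnegative conditional mean.

\emph{Concentration.} Consider the increments
\[
\tfrac12g(v(y))(v(y)-Q),\qquad\int_{b_t}^{\gamma_t}g(u)\dd u,\qquad\frac1{2\kappa}\int_{b_t}^{\gamma_t}g(u)\frac{u-Q}{\mu-u}\dd u.
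\]
Set them to zero when the corresponding accumulator is not updated, and after any failure of the invariant. At a hidden level, $\mu-u\ge\omega/\kappa$ for $u\le\gamma_t$, so $|u-Q|/(\mu-u)\le2\kappa$. The increments thus lie in predictable intervals of lengths $\omega\le2d$, $\gamma_t-b_t$, and $\gamma_t-b_t$.

Apply Lemma~\ref{lem:selfnormalized} in dimension one with $V_0=1$. Take a union bound over the at most $5dT$ sequences and $T$ starting times. With probability at least $1-1/T$, each centered sum since the last reset has absolute value at most $\ell\sqrt V$ for the first kind, and at most $\ell\sqrt{V'}$ for the other two. We check the three kinds of cut on this event.

\emph{Cuts with $\omega\ge2d$.} We have $\mu+\ip{y'}\psi\in[-1/2,3/2]$. For the chosen sign, $\ip{y'}{\pm\psi}\le1\le\omega/(2d)$. So $y'$ is kept.

\emph{Cuts along $G_y$.} Let $S\ge0$ be the sum of $(F_t(v(y))-\tau)(v(y)-Q)$ over the updates since the last reset. Since $\sum g(v(y))(v(y)-Q)=\ip{G_y}{y-y^*}$, we have
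\[
|\ip{G_y}{y-y^*}-S|\le2\ell\sqrt V.
\]
Also $|\ip{G_y}{y'-y^*}|\le T\eta\le1$. Hence $\ip{G_y}{y'}\le\|G_y\|/(4d)+3\ell\sqrt V$, which is at most $\|G_y\|/(2d)$ when the cut is made. If no cut is made, then $S\le2\|G_y\|+2\ell\sqrt V\le26d\ell\sqrt V$. This proves \eqref{eq:visible}.

\emph{Cuts along $G'$.} Since $(u-Q)/(\mu-u)=-1-\ip{y^*}\psi/(\mu-u)$, the third kind of increment gives
\[
-D-\ip{G'}{y^*}\ge-2\kappa\ell\sqrt{V'}.
\]
Each update changes $\ip{G'}{y'-y^*}$ by at most $\int_0^1\min\{\kappa,\eta/x\}\dd x\le2\sqrt{\kappa\eta}=1/T$. Thus $\ip{G'}{y'}\le-D+3\kappa\ell\sqrt{V'}$. If $D>3\kappa\ell\sqrt{V'}$, this is negative, so $G'\ne0$ and $y'$ is kept. If no cut is made, the second kind of increment gives
\[
\sum\int_{b_t}^{\gamma_t}(F_t(u)-\tau)\dd u\le D+\ell\sqrt{V'}\le4\kappa\ell\sqrt{V'},
\]
which is \eqref{eq:hidden}.
\end{proof}

\section{Lower Bound and the Cost of Censoring}\label{app:lower}

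\subsection{Proof of Theorem~\ref{thm:lower}}

The instance consists of about $r$ successive linear bandit problems on a hypercube. Each is placed at a higher quantile than the last, so censoring hides it until its turn. The final step is Assouad's argument.

\begin{proof}
Let $n=\min\{r,\lfloor d/2\rfloor\}\ge r/3$, $m=d-n\ge d/2$, and $\Delta=n^{3/2}/(7\sqrt T)$. Since $T\ge d^7$, we have $m\Delta\le1/(8n)$. Decisions are $a\in\{-1,1\}^m$, all at price $1$, and the inventory is always $1/4$. Draw $\vartheta_1,\dots,\vartheta_n$ independently and uniformly from $\{-\Delta,\Delta\}^m$. There are $n$ phases of $\lfloor T/n\rfloor$ rounds. Any remaining rounds repeat the last context and add nonnegative regret.

\emph{The instance.} In phase $i$ the context is $(i,\vartheta_1,\dots,\vartheta_{i-1})$. The feature vector is $\phi=d^{-1/2}(c_1,\dots,c_n,a)$, where
\[
c_k=-\ip{\vartheta_k}a\quad(k<i),\qquad c_i=\tfrac12,\qquad c_k=\tfrac1{8n}\quad(k>i).
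\]
Let $\nu_k=2^{-2+k/n}\in(1/4,1/2]$ and $G_k(\tau)=\min\{1,(\tau/\nu_k)^{2n}\}$. Define
\[
\theta(\tau)=\sqrt d\,\Big(G_1(\tau),\dots,G_n(\tau),\ \sum_kG_k(\tau)\vartheta_k\Big).
\]
Then $\|\phi\|\le1$ and $\|\theta(\tau)\|\le d$, and the rank is at most $n$. In phase $i$,
\[
Q_\tau=\ip{\theta(\tau)}\phi=\sum_{k\ge i}\big(c_k+\ip{\vartheta_k}a\big)G_k(\tau).
\]
The coefficients are nonnegative and add up to at most $1$. So this is the quantile function of a demand in $[0,1]$ for each context of the instance and each decision.

\emph{What a sale reveals.} For $\tau\le\nu_i$ we have $Q_\tau=A(\tau/\nu_i)^{2n}$, where
\[
A=\sum_{k\ge i}4^{i-k}\big(c_k+\ip{\vartheta_k}a\big)\in[3/8,3/4].
\]
With $\xi$ uniform on $(0,1)$, the sale is therefore distributed as
\[
\tfrac14\min\{1,(\xi/\pi)^{2n}\},\qquad\text{where }\pi=\nu_i(4A)^{-1/(2n)}\in[1/8,1/2].
\]
A stockout has probability $1-\pi$. Given no stockout, the law of the sale does not depend on $\pi$. So a sale is exactly as informative as a Bernoulli$(\pi)$ variable. Its mean is $\frac14(1-\frac{2n}{2n+1}\pi)$, and
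\[
-\frac{\mathrm d\pi}{\mathrm dA}=\frac{\pi}{2nA}\in\Big[\frac1{12n},\frac2{3n}\Big].
\]

\emph{Cost of a wrong sign.} Since $\sum_{k>i}4^{i-k}\le1/3$, the coefficient of $a_l$ in $A$ has the sign of $\vartheta_{i,l}$ and magnitude at least $2\Delta/3$. Each coordinate of $a$ with the wrong sign thus costs at least $\frac14\cdot\frac23\cdot\frac1{12n}\cdot\frac{4\Delta}3=\Delta/(54n)$ in expected revenue.

\emph{Information.} Flip the sign of $\vartheta_{i,l}$. The contexts of phases $1,\dots,i$ are unchanged. In phase $j\le i$, the value $A$ changes by $2\Delta4^{j-i}$. On $[1/8,1/2]$, the Bernoulli Kullback--Leibler divergence is at most $10$ times the squared difference. By the chain rule, the divergence between the two laws of the history through phase $i$ is at most
\[
\frac Tn\cdot10\Big(\frac{4\Delta}{3n}\Big)^2\sum_{k\ge0}16^{-k}\le\frac{19T\Delta^2}{n^3}<\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. In each round of phase $i$, coordinate $l$ therefore has the wrong sign with probability at least $1/4$ under the prior. The average regret is at least $(T/2)\,m\Delta/(216n)=\Omega(d\sqrt{rT})$, and some instance attains the average.
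\end{proof}

\subsection{Proof of Theorem~\ref{thm:uncensored}}

We use the two-step estimator of expected shortfall regression \citep[see][]{he2023}. Without censoring, all levels share one design matrix.

\begin{proof}
We may assume $\gamma_t\le1$. Let $\bar\theta(\tau)=\int_0^\tau\theta(\nu)\dd\nu$, taking $\theta$ in the span of the features. Write $\phi_t=\phi(z_t)$. For $\gamma,v\in[0,1]$, with $\calL$ as in \eqref{eq:excess},
\begin{align}
\E[\min\{Y,\gamma\}\mid z]&=\min_{\tau\in[0,1]}\big[\ip{\bar\theta(\tau)}{\phi(z)}+(1-\tau)\gamma\big],\label{eq:dual}\\
\E[\min\{Y_t,v\}\mid z_t]-(1-\tau)v&=\ip{\bar\theta(\tau)}{\phi_t}-\calL_{t,\tau}(v).\label{eq:response}
\end{align}
The first holds because $Q_\tau$ is nondecreasing in $\tau$. Both sides of the second equal $\int_0^v(\tau-F_t(u))\dd u$.

Compute the sets \eqref{eq:set} for the linear net, using $Y_s$ in place of $X_s$ and $\infty$ in place of $\gamma_s$. In round $t$, for each $\tau\in\{1/T,\dots,1-1/T\}$, pick any $q\in\calQ_t(\tau)$. If $\calL_{s,\tau}(q(z_s))>\epsilon+3\zeta$, then $q(z_s)$ lies outside the interval of Lemma~\ref{lem:exceptions}. This happens for at most $4L/\epsilon^2$ rounds $s<t$. Summing over dyadic $\epsilon$ gives $\sum_{s<t}\calL_{s,\tau}(q(z_s))^2=\otil(d)$.

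Let $\Sigma_t=I/B^2+\sum_{s<t}\phi_s\phi_s^\top$, and define
\[
\widehat\theta_t(\tau)=\Sigma_t^{-1}\sum_{s<t}\phi_s\big(\min\{Y_s,q(z_s)\}-(1-\tau)q(z_s)\big).
\]
By \eqref{eq:response}, its error from $\bar\theta(\tau)$ has three parts, which we measure in the $\Sigma_t$-norm. The regularization part is at most $1$. The bias part is at most $(\sum_{s<t}\calL_{s,\tau}(q(z_s))^2)^{1/2}=\otil(\sqrt d)$. The noise part is $\otil(\sqrt d)$ by Lemma~\ref{lem:selfnormalized} and a union bound over $q\in\calQ$. All of this holds for every $t$ and $\tau$ with probability at least $1-2/T$.

Substitute these estimates in \eqref{eq:dual} and minimize over the grid. The true expression is $1$-Lipschitz in $\tau$. So we estimate every revenue within a known width $\otil(\sqrt d)\|\phi(z)\|_{\Sigma_t^{-1}}+1/T$. Maximizing the estimate plus the width gives regret at most
\[
\order(1)+\otil(\sqrt d)\sum_t\min\{1,\|\phi_t\|_{\Sigma_t^{-1}}\}.
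\]
This is $\otil(d\sqrt T)$, because $\sum_t\min\{1,\|\phi_t\|^2_{\Sigma_t^{-1}}\}\le2\log(\det\Sigma_{T+1}/\det\Sigma_1)=\otil(d)$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:carry}}\label{app:carry}

\begin{proof}[Proof of Theorem~\ref{thm:carry}]
Fix a season. Let $\overline V_i$ and $V_i^*$ be the optimal values from period $i$ under the optimistic and the true demand. For given $(s,a,o)$, define
\[
\Psi(X)=\max_\sigma\Big\{p(a)\min\{\sigma,X\}-\mathrm{cost}(s,o,\sigma)+\E[\overline V_{i+1}(s')\mid s,o,\sigma]\Big\}.
\]
This is a maximum of nondecreasing $1$-Lipschitz functions of $X$, so it has both properties. The Bellman equation is
\[
\overline V_i(s)=\max_{a,o}\int_0^1\Psi(\min\{U_\tau(z),\gamma\})\dd\tau.
\]
If the frozen bounds are valid, backward induction gives $\overline V_i\ge V_i^*$. In any case the same induction gives $\overline V_1\ge V_1^*-H$.

The seller uses the maximizing $(a,o)$, and then the maximizing $\sigma$ for the observed $X_t$. Conditionally on the history before demand,
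\begin{align*}
\overline V_i(s_t)-\E\big[\mathrm{profit}_t+\overline V_{i+1}(s_{t+1})\big]
&=\int_0^1\big[\Psi(\min\{U_\tau(z_t),\gamma_t\})-\Psi(\min\{Q_\tau(z_t),\gamma_t\})\big]\dd\tau\\
&\le\int_0^1e_t(\tau)\dd\tau.
\end{align*}
Telescope within each season. The expected regret is at most $\E\sum_t\int_0^1e_t(\tau)\dd\tau$ plus $T$ times the probability that validity fails. Lemma~\ref{lem:total} bounds both terms.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuing}]
Let $S=(\lambda+1)\bar\gamma$, which bounds the stock held or in transit. We claim that over any horizon, the optimal values from two initial states differ by at most $S$. With known demand, the dynamic program is the same whether or not demand is fully observed. A seller starting from $s'$ can therefore copy the prices and orders of an optimal seller starting from $s$. The copying seller releases its own initial units as soon as they are available, and releases each newly ordered unit when the other seller does. Its costs are no larger. It forgoes at most the revenue from the $S$ initial units of $s$, which proves the claim.

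Cut the horizon into seasons of length $H=\lceil\sqrt{T/K}\rceil$, each starting from the seller's actual state. In each season, the optimal $T$-period policy earns at most the optimal value from its own state. By the claim, the regret against that policy exceeds the bound of Theorem~\ref{thm:carry} by at most $S\lceil T/H\rceil$. Both $KH$ and $\lceil T/H\rceil$ are $\order(\sqrt{KT})$. Parts (a) and (c) follow with the classes of Corollary~\ref{cor:rates}.

For (b), round prices down to a grid of $K=\lceil T^{1/3}\rceil$ points. This lowers no quantile, and reduces revenue by at most $\order(1/K)$ per unit sold. Since the continuation value is nondecreasing in $X$, backward induction shows that the optimal value falls by at most $\order(T/K)$. Now use the class of Section~\ref{sec:relation}.
\end{proof}

\section{Auxiliary Lemmas}

The first lemma is a truncated form of the counting argument of \citet{russo2013}.

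\begin{lemma}\label{lem:count}
Let $h\ge1/T$. Suppose that points $z_1,\dots,z_k$ and differences $\Delta_1,\dots,\Delta_k$ of members of $\calQ$ satisfy $|\Delta_i(z_i)|>h$ and $\sum_{j<i}\min\{|\Delta_i(z_j)|,2h\}^2\le\Gamma$ for all $i$. Then $k\le(1+\Gamma/h^2)\dE$.
\end{lemma}

\begin{proof}
Distribute the indices in order among $1+\lfloor\Gamma/h^2\rfloor$ lists. When $i$ arrives, the truncated sum for $\Delta_i$ over some list is less than $h^2$. No term of that sum is truncated. Append $i$ to this list. By the definition of $\dE$, each list has length at most $\dE$.
\end{proof}

\begin{lemma}[{\citealp[Theorem 1]{abbasi2011}}]\label{lem:selfnormalized}
Let $b_1,b_2,\dots$ be predictable vectors. Let $\xi_1,\xi_2,\dots$ be martingale differences, each confined to a predictable interval of length $1$. Let $V_0\succ0$ and $V_t=V_0+\sum_{s\le t}b_sb_s^\top$. With probability at least $1-\delta$, for all $t$,
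\[
\Big\|\sum_{s\le t}\xi_sb_s\Big\|_{V_t^{-1}}^2\le\frac12\log\frac{\sqrt{\det V_t/\det V_0}}{\delta}.
\]
\end{lemma}

\begin{lemma}[{Shallow cuts; \citealp[Section 3.3]{gls1988}}]\label{lem:shallow}
For $d\ge2$, invertible $A$, and $G\ne0$, the set $\{c+Ay:\|y\|\le1,\ \ip Gy\le\|G\|/(2d)\}$ lies in an ellipsoid whose volume is at most $e^{-1/(20d)}$ times that of $\{c+Ay:\|y\|\le1\}$. This ellipsoid can be computed in $\order(d^2)$ real operations.
\end{lemma}

\end{document}
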